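# Gaussian Sketching Is Within Two Columns of Volume Sampling in Expected Squared Frobenius Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that for every real matrix $X$ of rank $d$ and every $2 \leqslant r < d$, the expected squared Frobenius error of projecting $X$ onto $r$ Gaussian combinations of its columns is at least that of volume sampling $r$ columns, and at most $\frac{d-r}{d-r+2}$ times that of volume sampling $r-2$ columns. Both bounds are attained, and $r-2$ cannot be replaced by $r-1$ at the price of any constant factor. Thus every matrix has $r$ columns that do as well as the randomized SVD with $r$ test vectors (and no power iteration) does on average. The expected error of the latter is bracketed, for every spectrum, by two ratios of elementary symmetric polynomials. We also compare the expected projections of the two methods, in the semidefinite order and in the majorization order.

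## 1 Introduction

Let $X \in \mathbb{R}^{m\times n}$ have rank $d$. Let $\sigma_1 \geqslant \dots \geqslant \sigma_d > 0$ be the nonzero eigenvalues of $X^TX$, and let $u_1,\dots,u_d$ be the corresponding left singular vectors. The best rank-$k$ approximation $X_{(k)}$ has error $\|X - X_{(k)}\|_F^2 = \sum_{i>k}\sigma_i$. For a matrix $Y$, write $Y^\Pi$ for the orthogonal projection onto its range, and $Y^\perp = I - Y^\Pi$.

There are two standard ways to choose a random $r$-dimensional subspace that captures most of $X$. *Volume sampling* picks a set $C$ of $r$ columns with probability proportional to $\det(X_C^TX_C)$. Its expected error is [8]

$$
(1.1)\qquad V_r \triangleq \mathbb{E}_C\|X_C^\perp X\|_F^2 = (r+1)\frac{\mathbb{S}_{r+1}(\sigma)}{\mathbb{S}_r(\sigma)},
$$

where $\mathbb{S}_r$ is the $r$th elementary symmetric polynomial. *Gaussian sketching*, the basis of the randomized SVD, uses the range of $X\Omega$, where $\Omega\in\mathbb{R}^{n\times r}$ has independent standard Gaussian entries. We denote its expected error by

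$$
G_r \triangleq \mathbb{E}_\Omega\|(X\Omega)^\perp X\|_F^2 .
$$

Guruswami and Sinop [13] and Halko, Martinsson and Tropp [14] proved, respectively,

$$
(1.2)\qquad V_r \leqslant \frac{r+1}{r+1-k}\sum_{i>k}\sigma_i \quad (k\leqslant r), \qquad\quad G_r \leqslant \frac{r-1}{r-1-k}\sum_{i>k}\sigma_i \quad (k \leqslant r-2).
$$

The first proof uses Schur-concavity, and the second uses moments of inverse Wishart matrices. Yet the second bound is exactly the first with $r$ replaced by $r-2$. We ask whether this is an accident of the worst case, or whether the two methods can be compared on each individual matrix. Even the direction of such a comparison is not obvious. A sketch may use arbitrary combinations of columns, while volume sampling is confined to actual columns but adapts to $X$.

The following two theorems answer the question.

THEOREM 1.1. *Let $X$ be a real matrix of rank $d$, and let $2\leqslant r<d$. Then*

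$$
(1.3)\qquad V_r \;\leqslant\; G_r \;\leqslant\; \frac{d-r}{d-r+2}\,V_{r-2}.
$$

*The first inequality also holds for $r=1$. Both are equalities when $\sigma_1=\dots=\sigma_d$. For any fixed $2 \leqslant r<d$, the ratio $G_r/V_{r-1}$ is unbounded over matrices of rank $d$.*

The deterministic polynomial-time algorithm of [7] finds $r$ columns with error at most $V_r$. By (1.3), on every input these columns are at least as accurate as an average Gaussian sketch of the same size.

The second theorem compares the methods in each singular direction. Let $P_r = \mathbb{E}(X\Omega)^\Pi$ and $Q_r = \mathbb{E}X_C^\Pi$ be the two expected projections. We set $Q_s=0$ for $s\leqslant0$ and $Q_s = X^\Pi$ for $s\geqslant d$.

THEOREM 1.2. *Let $X$ be a real matrix of rank $d$, and let $1\leqslant r<d$. Then*

$$
(1.4)\qquad Q_{r-2}\preceq P_r\preceq Q_{r+2}.
$$

*Moreover, $P_r=\sum_i p_iu_iu_i^T$ and $Q_r=\sum_i q_iu_iu_i^T$ for non-increasing sequences $p$ and $q$ with sum $r$, and $q$ majorizes $p$:*

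$$
(1.5)\qquad \sum_{i\leqslant k}p_i\leqslant\sum_{i\leqslant k}q_i \qquad\text{for all } k \leqslant d.
$$

The matrices $Q_s$ are explicit (Lemma 5.1). The bounds can also be expressed through one scalar equation. For $0<s<d$, let $\kappa(s)>0$ be the solution of $\sum_i \sigma_i/(\sigma_i+\kappa)=s$.

COROLLARY 1.1. *For every real matrix of rank $d$ and every $4\leqslant r\leqslant d-4$,*

$$
(r+1)\,\kappa(r+1)\leqslant G_r\leqslant (r-2)\,\kappa(r-2), \qquad
\frac{\sigma_i}{\sigma_i+\kappa(r-3)}\leqslant p_i\leqslant\frac{\sigma_i}{\sigma_i+\kappa(r+3)} .
$$

**1.1 Relation to previous work** The earlier analyses of Gaussian sketching closest to ours are of two kinds, summarized in Figure 1.

| Paper | Form of the estimate | Sides | Condition on the spectrum |
|---|---|---|---|
| This work | $V_r$ and $\frac{d-r}{d-r+2}V_{r-2}$ | Both | None |
| [14] | $\frac{r-1}{r-1-k}\sum_{i>k}\sigma_i$ | Upper | None |
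| [9] | Tail bound, sharp in the worst case | Upper | None |
| [3] | $r\kappa(r)$, up to a relative error | Both | Stable rank exceeds a multiple of $r$ |

Figure 1: Estimates of $G_r$ for a given matrix.

The first kind bounds $G_r$ by a multiple of the tail $\sum_{i>k}\sigma_i$. Epperly and Webber [9] recently obtained sharp worst-case bounds, and proved that rotation-invariant sketches are minimax optimal. Section 6 shows that the upper bound in (1.3) is at least as strong as every valid bound that depends only on $d$, $r$, $k$ and this tail. It can be strictly stronger, and it comes with a lower bound for the same matrix.

For example, take $\sigma_i=i^{-2}$ and let $d\to\infty$. Then $\mathbb{S}_s(\sigma)\to\pi^{2s}/(2s+1)!$, so the two sides of (1.3) tend to

$$
\frac{\pi^2}{4r+6}\qquad\text{and}\qquad\frac{\pi^2}{4r-2}.
$$

For large $r$ both are about $2.47/r$, whereas the best choice of $k$ in (1.2) gives about $4/r$.

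The second kind approximates $P_r$ by $\sum_i\frac{\sigma_i}{\sigma_i+\kappa(r)}u_iu_i^T$. Dereziński, Liang, Liao and Mahoney [3] justified this approximation when the stable rank $\sum_i\sigma_i/\sigma_1$ is large compared with $r$. The same expression is exact for the determinantal "surrogate design" of Dereziński, Liang and Mahoney [4], and the idea that determinantal sampling models a random sketch is due to these two papers. Cheng and Montanari [1] prove related approximations for regression, under conditions on the effective rank. These works cover many non-Gaussian distributions, which we do not. In the Gaussian case, Corollary 1.1 removes the spectral conditions and replaces the error terms by a shift of at most three in the sketch size. In the example above, the stable rank is less than two.

The smallest eigenvalue $p_d$ governs the convergence of sketch-and-project solvers. Dereziński and Rebrova [5] related it, up to loss factors, to $r\sigma_d/G_{r-1}$. Combining (1.5) for $k=d-1$ with Lemma 2.1 and Theorem 1.1 gives $p_d\geqslant r\sigma_d/(r\sigma_d+G_{r-1})$ for every spectrum and all $2\leqslant r<d$.

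For complex sketches, exact formulas for closely related averages were derived by Marzetta, Tucci and Simon [15] using unitary integration. We work over the reals and do not use them.

**1.2 Our Techniques** Both inequalities in (1.3) come from a hybrid argument. Suppose we project away one Gaussian combination of columns and then volume sample $j$ columns of the residual. We show that the resulting error, even in harmonic mean over the Gaussian vector, is at least $V_{j+1}$. Iterating gives $V_r\leqslant G_r$.

For the other inequality we pass to orthogonal complements, which replaces $\sigma_i$ by $1/\sigma_i$ and $r$ by $d-r$. This turns $G_r$ into an inverse moment, so the same hybrid argument now gives an upper bound. The last Gaussian vector is handled by the inequality $\mathbb{E}[1/g^TAg]\leqslant \mathbb{S}_2(A)/(3\mathbb{S}_3(A))$, which is where the two columns are lost. These steps are in Sections 3 and 4.

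Theorem 1.2 is proved in Section 5. For (1.4), we show that a Gaussian sketch of size $s+2$ contains a determinant-weighted sketch of size $s$. For (1.5), we combine a Griffiths-type positivity argument with the FKG inequality. Section 6 gives the extremal examples.

## 2 Preliminaries and Notation

We write $[d]=\{1,\dots,d\}$ and $\sigma_I=\prod_{i\in I}\sigma_i$, so that $\mathbb{S}_s(\sigma)=\sum_{|I|=s}\sigma_I$. We set $\mathbb{S}_0=1$, and $\mathbb{S}_s=0$ if $s$ is negative or exceeds the number of variables. The vector $\sigma\setminus\sigma_i$ is $\sigma$ with its $i$th entry deleted. For a positive semidefinite matrix $A$, we define $\mathbb{S}_s(A)$ and $V_s(A)$ through its nonzero eigenvalues and (1.1). In particular, $V_0(A)=\mathsf{Tr}(A)$. Recall that $\mathbb{S}_s(A)$ is the sum of the principal minors of order $s$.

A *Gaussian* matrix or vector has independent real standard normal entries. The submatrix of $\Omega$ formed by the rows in $I$ is $\Omega[I]$. By rotation invariance, in all statements about sketches we may take $X=A^{1/2}$, with $A=\mathrm{diag}(\sigma)$ and $\Omega\in\mathbb{R}^{d\times r}$.

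DEFINITION 2.1. *For positive semidefinite $A$ with $\Omega^TA\Omega$ invertible, the residual of $A$ after $\Omega$ is*

$$
A|\Omega \triangleq A-A\Omega(\Omega^TA\Omega)^{-1}\Omega^TA = A^{1/2}(A^{1/2}\Omega)^\perp A^{1/2}.
$$

Thus $G_r=\mathbb{E}\,\mathsf{Tr}(A|\Omega)$. Each column of $\Omega$ lowers the rank by one, and $(A|\Omega)|g=A|[\Omega,g]$.

OBSERVATION 2.1. *Let $A$ be positive definite, let $\Omega$ have full column rank, and let the columns of $U$ be an orthonormal basis of the orthogonal complement of the range of $\Omega$. Then the ranges of $A^{1/2}\Omega$ and $A^{-1/2}U$ are orthogonal complements. Hence*

$$
(A^{1/2}\Omega)^\perp=(A^{-1/2}U)^\Pi,\qquad A|\Omega=U(U^TA^{-1}U)^{-1}U^T .
$$

We use the following standard facts [16] about a Gaussian $\Psi\in\mathbb{R}^{N\times\ell}$ with $N\geqslant\ell$.

1. The Wishart matrix $W=\Psi^T\Psi$ has density proportional to $\det(W)^{(N-\ell-1)/2}e^{-\mathsf{Tr}(W)/2}$.
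2. The matrix $\Psi W^{-1/2}$ is uniformly distributed among matrices with orthonormal columns, and is independent of $W$.
3. If $N\geqslant\ell+2$, then $\mathbb{E}W^{-1}=I/(N-\ell-1)$. Otherwise $\mathbb{E}\,\mathsf{Tr}(W^{-1})=\infty$.

We also use Chebyshev's sum inequality. For weights $b_i\geqslant0$ and non-decreasing sequences $x$ and $y$, it states that $(\sum b_i)(\sum b_ix_iy_i)\geqslant(\sum b_ix_i)(\sum b_iy_i)$. The inequality reverses if one of the two sequences is non-increasing instead.

LEMMA 2.1. *For $\sigma_1\geqslant\dots\geqslant\sigma_d>0$ and $1\leqslant s\leqslant d$, define*

$$
\theta_i^{(s)}=\frac{\mathbb{S}_s(\sigma\setminus\sigma_i)}{\mathbb{S}_{s-1}(\sigma\setminus\sigma_i)},\qquad
q_i^{(s)}=\frac{\sigma_i\,\mathbb{S}_{s-1}(\sigma\setminus\sigma_i)}{\mathbb{S}_s(\sigma)}=\frac{\sigma_i}{\sigma_i+\theta_i^{(s)}} .
$$

*Then $\sum_iq_i^{(s)}=s$ and $\sum_iq_i^{(s)}\theta_i^{(s)}=V_s$. The sequence $q^{(s)}$ is non-increasing, and*

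$$
\frac{V_s}{s+1}\leqslant\theta_1^{(s)}\leqslant\dots\leqslant\theta_d^{(s)}\leqslant\frac{V_{s-1}}{s}.
$$

*Proof.* The two sums follow from $\sum_i\sigma_i\mathbb{S}_{j}(\sigma\setminus\sigma_i)=(j+1)\mathbb{S}_{j+1}(\sigma)$.

The ratio $\mathbb{S}_s/\mathbb{S}_{s-1}$ is non-decreasing in each variable. Indeed, its partial derivative has the sign of $\mathbb{S}_{s-1}^2-\mathbb{S}_s\mathbb{S}_{s-2}$ evaluated at the other variables, and this is non-negative by Newton's inequalities. This orders the $\theta_i^{(s)}$, and hence the $q_i^{(s)}$. For the two outer bounds, send $\sigma_1$ to infinity in $\mathbb{S}_{s+1}(\sigma)/\mathbb{S}_s(\sigma)$, and send $\sigma_d$ to zero in $\mathbb{S}_s(\sigma)/\mathbb{S}_{s-1}(\sigma)$. ∎

## 3 Ratios of symmetric functions after a Gaussian step

We begin with the inequality that drives the hybrid argument.

THEOREM 3.1. *Let $A$ be positive semidefinite of rank $d$, and let $\Omega$ be Gaussian with $\ell$ columns. If $j,\ell\geqslant0$ and $j+\ell<d$, then*

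$$
\mathbb{E}\,\frac{1}{V_j(A|\Omega)}\leqslant\frac1{V_{j+\ell}(A)} .
$$

*Proof.* There is nothing to prove for $\ell=0$. Suppose $\ell=1$ and $\Omega=g$. We may assume that $A=\mathrm{diag}(\sigma)$ with $\sigma_1\geqslant\dots\geqslant\sigma_d>0$. The formula for the determinant of a rank-one update gives

$$
\det\big(I+t(A|g)\big)=\prod_i(1+t\sigma_i)\cdot\frac{\sum_i\sigma_ig_i^2/(1+t\sigma_i)}{\sum_i\sigma_ig_i^2}.
$$

Comparing coefficients, $\mathbb{S}_j(A|g)=\sum_i\sigma_ig_i^2\,\mathbb{S}_j(\sigma\setminus\sigma_i)\big/\sum_i\sigma_ig_i^2$. Put

$$
b_i=\sigma_i\,\mathbb{S}_{j+1}(\sigma\setminus\sigma_i),\qquad c_i=1/\theta_i^{(j+1)},\qquad Z=\sum_ib_ig_i^2,\qquad w_i=\mathbb{E}\,\frac{g_i^2}{Z}.
$$

Since $j+2\leqslant d$, the sequences $b$ and $c$ are positive. Both are non-increasing by Lemma 2.1. We have

$$
(3.1)\qquad \mathbb{E}\,\frac1{V_j(A|g)}=\frac1{j+1}\sum_ib_ic_iw_i,\qquad\quad \sum_ib_iw_i=1 .
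$$

We claim that $w$ is non-decreasing. Fix $i<i'$, and let $Z'$ be obtained from $Z$ by exchanging $g_i$ and $g_{i'}$. Then

$$
2(w_i-w_{i'})=\mathbb{E}\Big[(g_i^2-g_{i'}^2)\Big(\frac1Z-\frac1{Z'}\Big)\Big]=-(b_i-b_{i'})\,\mathbb{E}\,\frac{(g_i^2-g_{i'}^2)^2}{ZZ'}\leqslant0 .
$$

By Chebyshev's sum inequality, the expectation in (3.1) is therefore at most

$$
\frac1{j+1}\cdot\frac{\sum_ib_ic_i}{\sum_ib_i}=\frac{\mathbb{S}_{j+1}(\sigma)}{(j+2)\,\mathbb{S}_{j+2}(\sigma)}=\frac1{V_{j+1}(A)} .
$$

For $\ell>1$, write $\Omega=[\Omega',g]$. Almost surely, $A|\Omega'$ has rank $d-\ell+1\geqslant j+2$. Conditioning on $\Omega'$ gives $\mathbb{E}[1/V_j(A|\Omega)]\leqslant\mathbb{E}[1/V_{j+1}(A|\Omega')]$, and we conclude by induction on $\ell$. ∎

The next lemma appears in Fornace and Lindsey [10, Appendix C]. We include a short proof.

LEMMA 3.1. *For positive $\sigma\in\mathbb{R}^d$, the sequence $V_0,V_1,\dots,V_d$ is convex.*

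*Proof.* Let $f(t)=\prod_i(1+t\sigma_i)$, so that $V_s=f^{(s+1)}(0)/f^{(s)}(0)$. Fix $s\leqslant d-2$. By Rolle's theorem, $f^{(s)}(t)/f^{(s)}(0)=\prod_{i\leqslant d-s}(1+t\rho_i)$ with all $\rho_i>0$. Hence $V_{s+j}(\sigma)=V_j(\rho)$.

Put $a=\sum\rho_i$, $b=\sum\rho_i^2$ and $c=\sum\rho_i^3$. Then

$$
V_0(\rho)-2V_1(\rho)+V_2(\rho)=a-2\,\frac{a^2-b}{a}+\frac{a^3-3ab+2c}{a^2-b}=\frac{2(ac-b^2)}{a(a^2-b)},
$$

which is non-negative by the Cauchy–Schwarz inequality. ∎

LEMMA 3.2. *If $A$ is positive semidefinite of rank at least three and $g$ is Gaussian, then*

$$
\mathbb{E}\,\frac1{g^TAg}\leqslant\frac1{V_2(A)} .
$$

*Proof.* Let $\sigma$ list the nonzero eigenvalues of $A$, and let $f(t)=\prod_i(1+t\sigma_i)$. Since $\mathbb{E}e^{-tg^TAg/2}=f(t)^{-1/2}$, the left side equals $\frac12\int_0^\infty f(t)^{-1/2}dt$.

For $0\leqslant j\leqslant3$, let $v_j=f^{(j+1)}/f^{(j)}$. We have

$$
\frac{f(t+x)}{f(t)}=\prod_i\Big(1+x\,\frac{\sigma_i}{1+t\sigma_i}\Big),
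$$

so $v_j(t)$ is the value of $V_j$ at the positive vector $(\sigma_i/(1+t\sigma_i))_i$. Lemma 3.1 gives $v_0+2v_3\geqslant3v_2$ for every $t\geqslant0$.

Now let $F=f^{-1/2}/v_2$. Using $v_2'=v_2(v_3-v_2)$, we get

$$
-F'=f^{-1/2}\,\frac{v_0+2v_3-2v_2}{2v_2}\geqslant\frac12f^{-1/2}.
$$

As $F$ is positive, integration yields $\frac12\int_0^\infty f^{-1/2}\leqslant F(0)=1/V_2(A)$. ∎

## 4 Bounds on reconstruction from a sketch

The results of Section 3 combine into an inverse moment bound for an arbitrary covariance.

LEMMA 4.1. *Let $B\in\mathbb{R}^{d\times d}$ be positive definite, and let $\Psi\in\mathbb{R}^{d\times\ell}$ be Gaussian with $1\leqslant\ell\leqslant d-2$. Then*

$$
\mathbb{E}\,\mathsf{Tr}\big((\Psi^TB\Psi)^{-1}\big)\leqslant\frac{\ell}{V_{\ell+1}(B)} .
$$

*Proof.* The $\ell$ diagonal entries of the inverse have the same distribution. Write $\Psi=[\Psi',g]$. By the Schur complement formula, the last entry is $1/g^T(B|\Psi')g$. Almost surely, $B|\Psi'$ has rank $d-\ell+1\geqslant3$. Lemma 3.2 followed by Theorem 3.1 gives

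$$
\mathbb{E}\,\frac1{g^T(B|\Psi')g}\leqslant\mathbb{E}\,\frac1{V_2(B|\Psi')}\leqslant\frac1{V_{\ell+1}(B)} . \qquad ∎
$$

*Proof of (1.3).* For $1\leqslant r<d$, Theorem 3.1 with $j=0$ gives $\mathbb{E}[1/\mathsf{Tr}(A|\Omega)]\leqslant1/V_r$. By Jensen's inequality, $G_r\geqslant V_r$.

For the upper bound, let $r\geqslant2$ and $\ell=d-r$. Take a Gaussian $\Psi\in\mathbb{R}^{d\times\ell}$, and put $W=\Psi^T\Psi$ and $U=\Psi W^{-1/2}$. The range of $U$ and the orthogonal complement of the range of $\Omega$ are both uniformly distributed subspaces of dimension $\ell$. By Observation 2.1,

$$
G_r=\mathbb{E}\,\mathsf{Tr}\big((U^TA^{-1}U)^{-1}\big).
$$

On the other hand, $\mathsf{Tr}((\Psi^TA^{-1}\Psi)^{-1})=\mathsf{Tr}((U^TA^{-1}U)^{-1}W^{-1})$. Since $W$ is independent of $U$ and $\mathbb{E}W^{-1}=I/(r-1)$, we obtain

$$
(4.1)\qquad G_r=(r-1)\,\mathbb{E}\,\mathsf{Tr}\big((\Psi^TA^{-1}\Psi)^{-1}\big).
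$$

Finally, $\mathbb{S}_j(A^{-1})=\mathbb{S}_{d-j}(A)/\det A$, so

$$
V_{\ell+1}(A^{-1})=(\ell+2)\,\frac{\mathbb{S}_{r-2}(A)}{\mathbb{S}_{r-1}(A)}=\frac{(\ell+2)(r-1)}{V_{r-2}(A)} .
$$

Applying Lemma 4.1 with $B=A^{-1}$ to (4.1) gives $G_r\leqslant\frac{\ell}{\ell+2}V_{r-2}$. ∎

The remaining claims of Theorem 1.1 are proved in Section 6.

## 5 Bounds on the expected projection

In this section we prove Theorem 1.2 and Corollary 1.1.

For a Gaussian $\Omega\in\mathbb{R}^{d\times s}$ and a positive semidefinite $M$, diagonalizing $M$ and applying the Cauchy–Binet formula gives $\mathbb{E}\det(\Omega^TM\Omega)=s!\,\mathbb{S}_s(M)$. Let $\nu_s$ be the probability law on $\mathbb{R}^{d\times s}$ with density

$$
\frac{\det(\Omega^TA\Omega)}{s!\,\mathbb{S}_s(A)}
$$

with respect to the Gaussian law. Determinant-weighted laws of this kind are studied in [4, 6]. The following computation is standard.

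LEMMA 5.1. *For $1\leqslant s\leqslant d$, we have $Q_s=\sum_iq_i^{(s)}u_iu_i^T$. If $\Omega'\sim\nu_s$, then $\mathbb{E}(A^{1/2}\Omega')^\Pi=\mathrm{diag}(q^{(s)})$.*

*Proof.* For every matrix $Y$ and vector $y$,

$$
(5.1)\qquad \det\big(Y^T(I+yy^T)Y\big)=\det(Y^TY)\,(1+y^TY^\Pi y).
$$

Summing over $Y=X_C$ with $|C|=s$ gives

$$
\mathbb{S}_s(X^TX+X^Tyy^TX)=\mathbb{S}_s(\sigma)\,(1+y^TQ_sy).
$$

By the rank-one update formula, the left side equals $\mathbb{S}_s(\sigma)+\sum_i\sigma_i(u_i^Ty)^2\,\mathbb{S}_{s-1}(\sigma\setminus\sigma_i)$. This proves the first claim. For the second, take the Gaussian expectation of (5.1) with $Y=A^{1/2}\Omega$. After division by $s!$, this is the same identity for $X=A^{1/2}$. ∎

Weighting a Wishart law by the determinant adds two degrees of freedom. Dereziński, Warmuth and Hsu [6] used this classical fact to generate determinant-weighted Gaussian samples for regression. We apply it to a random block of rows.

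LEMMA 5.2. *For $1\leqslant s\leqslant d$, one can couple a Gaussian $\Omega\in\mathbb{R}^{d\times(s+2)}$ with $\Omega'\sim\nu_s$ so that the range of $\Omega'$ lies in the range of $\Omega$.*

*Proof.* By Cauchy–Binet, $\nu_s$ is a mixture. An $s$-set $I$ is chosen with probability $\sigma_I/\mathbb{S}_s(\sigma)$, and the Gaussian law is then weighted by $\det(\Omega'[I])^2/s!$.

In this component, the rows outside $I$ are Gaussian and independent of the square block $M=\Omega'[I]$. The law of $M$ is invariant under orthogonal transformations on the right. The matrix $MM^T$ has density proportional to

$$
\det(W)\cdot\det(W)^{-1/2}e^{-\mathsf{Tr}(W)/2},
$$

which is the Wishart density with $N=s+2$. So $M$ is distributed as $W^{1/2}O$, where $W$ has this Wishart law and $O$ is an independent uniformly random orthogonal matrix.

Now draw $\Omega$, $I$ and $O$ independently, and set

$$
W=\Omega[I]\,\Omega[I]^T,\qquad R=\Omega[I]^TW^{-1/2}O,\qquad \Omega'=\Omega R .
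$$

Then $\Omega'[I]=W^{1/2}O$. Since $R^TR=I_s$, the other rows of $\Omega'$ are Gaussian conditionally on $I$, $\Omega[I]$ and $O$. Hence $\Omega'\sim\nu_s$. ∎

*Proof of (1.4).* The lower bound is trivial for $r\leqslant2$. Otherwise, Lemma 5.2 with $s=r-2$ gives $(A^{1/2}\Omega')^\Pi\preceq(A^{1/2}\Omega)^\Pi$. Taking expectations and using Lemma 5.1 yields $Q_{r-2}\preceq P_r$.

For the upper bound, we display the dependence on $A$. Observation 2.1 gives $I-P_r(A)=P_{d-r}(A^{-1})$. Also, $q_i^{(s)}$ is the probability that $i$ lies in an $s$-set $I$ drawn proportionally to $\sigma_I$. Taking complements of sets shows that $I-Q_s(A)=Q_{d-s}(A^{-1})$. Therefore

$$
I-P_r(A)=P_{d-r}(A^{-1})\succeq Q_{d-r-2}(A^{-1})=I-Q_{r+2}(A). \qquad ∎
$$

We turn to majorization. For an $r$-set $I$ and a Gaussian $\Omega\in\mathbb{R}^{d\times r}$, define

$$
w(I)=\mathbb{E}\,\frac{\det(\Omega[I])^2}{\det(\Omega^TA\Omega)} .
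$$

By Cauchy–Binet, the integrand is at most $1/\sigma_I$, and $\sum_I\sigma_Iw(I)=1$.

LEMMA 5.3. *Let $i<j$, and let $J$ be an $(r-1)$-set containing neither $i$ nor $j$. Then $w(J\cup\{i\})\leqslant w(J\cup\{j\})$.*

*Proof.* By dominated convergence, it suffices to prove the inequality with $\det(\Omega^TA\Omega+\varepsilon I)$ in the denominator, for each $\varepsilon>0$.

Let $x,y\in\mathbb{R}^r$ be rows $i$ and $j$ of $\Omega$, and condition on all other rows. The two numerators are then $(h^Tx)^2$ and $(h^Ty)^2$ for a fixed vector $h$. The denominator is $\det(M+\sigma_ixx^T+\sigma_jyy^T)$ for a fixed positive definite $M$. After a rotation of $\mathbb{R}^r$, we may assume that $M^{-1}=\mathrm{diag}(\mu_1,\dots,\mu_r)$. The denominator is then a positive constant times

$$
\Delta=\det\left(\begin{pmatrix}1/\sigma_i&0\\0&1/\sigma_j\end{pmatrix}+\sum_{a=1}^r\mu_a\begin{pmatrix}x_a^2&x_ay_a\\x_ay_a&y_a^2\end{pmatrix}\right)\geqslant\frac1{\sigma_i\sigma_j}.
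$$

Negating one pair $(x_a,y_a)$ does not change $\Delta$. The cross terms therefore vanish, and

$$
(5.2)\qquad \mathbb{E}\,\frac{(h^Ty)^2-(h^Tx)^2}{\Delta}=\sum_ah_a^2\;\mathbb{E}\,\frac{y_a^2-x_a^2}{\Delta}.
$$

Put $z_a=(y_a+\sqrt{-1}\,x_a)^2$, so that $y_a^2-x_a^2=\mathrm{Re}\,z_a$. Expanding the $2\times2$ determinant gives

$$
4\Delta=L^2-\Big|\delta+\sum_b\mu_bz_b\Big|^2,
$$

where

$$
L=\frac1{\sigma_i}+\frac1{\sigma_j}+\sum_b\mu_b|z_b|,\qquad \delta=\frac1{\sigma_j}-\frac1{\sigma_i}\geqslant0 .
$$

Condition on the moduli $|z_b|$. This fixes $L$ and leaves the arguments independent and uniform. Since $|\delta+\sum_b\mu_bz_b|\leqslant L-2/\sigma_i$, the series

$$
\frac{\mathrm{Re}\,z_a}{4\Delta}=\sum_{e\geqslant0}L^{-2e-2}\cdot\frac{z_a+\bar z_a}{2}\,\Big(\delta+\sum_b\mu_bz_b\Big)^e\Big(\delta+\sum_b\mu_b\bar z_b\Big)^e
$$

converges uniformly in the arguments. Each term is a polynomial in the $z_b$ and $\bar z_b$ with non-negative coefficients. Each monomial averages either to zero or to a product of powers of the moduli. Hence every summand in (5.2) is non-negative. ∎

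The last step is the usual proof of the first Griffiths inequality for plane rotators; see [12].

We also need the FKG inequality [11]. Let $\lambda$ be a probability measure on a finite distributive lattice such that $\lambda(I\wedge I')\lambda(I\vee I')\geqslant\lambda(I)\lambda(I')$ for all $I,I'$. Then a non-decreasing function and a non-increasing function have non-positive covariance under $\lambda$.

*Proof of the rest of Theorem 1.2.* The claims about $q=q^{(r)}$ follow from Lemmas 2.1 and 5.1. The law of $\Omega$ is invariant under negating a row, so $P_r$ is diagonal. By (5.1) with $y$ a coordinate vector, and by Cauchy–Binet,

$$
p_i=\sum_{I\ni i}\sigma_I\,w(I).
$$

Thus $p$ has sum $r$, and it is the gradient of $\mathbb{E}\log\sum_I\sigma_I\det(\Omega[I])^2$ with respect to the variables $\log\sigma_i$. This function is symmetric and convex in those variables, so its partial derivatives are ordered like the variables. Hence $p_1\geqslant\dots\geqslant p_d$.

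Write each $r$-set as an increasing sequence, and order these sequences coordinatewise. They form a distributive lattice, with coordinatewise minimum and maximum as its operations. The measure $\lambda(I)=\sigma_I/\mathbb{S}_r(\sigma)$ satisfies the FKG condition with equality.

A covering relation in this lattice replaces some element $i$ by $i+1$, so $w$ is non-decreasing by Lemma 5.3. The function $N(I)=|I\cap[k]|$ is non-increasing. Since $\mathbb{E}_\lambda w=1/\mathbb{S}_r(\sigma)$, the FKG inequality gives

$$
\sum_{i\leqslant k}p_i=\mathbb{S}_r(\sigma)\,\mathbb{E}_\lambda[wN]\leqslant\mathbb{E}_\lambda N=\sum_{i\leqslant k}q_i . \qquad ∎
$$

To deduce Corollary 1.1, we locate $\kappa(s)$ between consecutive volume sampling errors. A slightly weaker statement follows from Darroch's theorem on the mode of a sum of Bernoulli variables [2].

LEMMA 5.4. *For every integer $1\leqslant s<d$, we have $V_s\leqslant s\,\kappa(s)\leqslant V_{s-1}$.*

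*Proof.* Drop the superscripts $(s)$, and put $\kappa=\kappa(s)$ and $y_i=1/(\sigma_i+\kappa)$. Using $\sum_iq_i=s=\sum_i\sigma_iy_i$ and $(1-q_i)\sigma_i=q_i\theta_i$, we get

$$
0=\sum_i(q_i-\sigma_iy_i)=\sum_iq_iy_i(\kappa-\theta_i).
$$

So $\kappa$ is the average of the $\theta_i$ with weights $q_iy_i$. By Lemma 2.1, it is at most $V_{s-1}/s$. Both $y$ and $\theta$ are non-decreasing, so Chebyshev's sum inequality shows that it is at least $\sum_iq_i\theta_i/\sum_iq_i=V_s/s$. ∎

*Proof of Corollary 1.1.* By (1.3) and Lemma 5.4,

$$
(r+1)\kappa(r+1)\leqslant V_r\leqslant G_r\leqslant V_{r-2}\leqslant(r-2)\kappa(r-2).
$$

For $2\leqslant s\leqslant d-2$, Lemmas 2.1 and 5.4 give $\kappa(s+1)\leqslant\theta_i^{(s)}\leqslant\kappa(s-1)$. By (1.4), we have $q_i^{(r-2)}\leqslant p_i\leqslant q_i^{(r+2)}$. The bounds on $p_i$ now follow from $q_i^{(s)}=\sigma_i/(\sigma_i+\theta_i^{(s)})$. ∎

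## 6 Tightness of the comparison

Suppose first that $\sigma_1=\dots=\sigma_d=1$. Every $s$-dimensional subspace of the range of $X$ then leaves error $d-s$. Hence $V_r=G_r=d-r$ and $V_{r-2}=d-r+2$, and both inequalities in (1.3) are equalities.

The other extremal examples are two-level spectra, like those in the lower bound of [13].

LEMMA 6.1. *Let $2\leqslant r<d$ and $1\leqslant k\leqslant r-1$. Let $\sigma_1=\dots=\sigma_k=t$ and $\sigma_{k+1}=\dots=\sigma_d=1$. As $t\to\infty$,*

$$
G_r\to\frac{(d-r)(r-1)}{r-1-k}\quad\text{if } k\leqslant r-2,\qquad\quad G_r\to\infty\quad\text{if } k=r-1 .
$$

*Proof.* As $t$ grows, $A^{-1}$ decreases to a coordinate projection of rank $d-k$. By (4.1) and monotone convergence, $G_r$ tends to $(r-1)\,\mathbb{E}\,\mathsf{Tr}(W^{-1})$, where $W$ is Wishart with $\ell=d-r$ and $N=d-k$. Here $N-\ell-1=r-1-k$, so the claim follows from the third Wishart fact in Section 2. ∎

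Take $k=r-1$. By (1.2), $V_{r-1}\leqslant r(d-r+1)$ for every $t\geqslant1$, while $G_r\to\infty$. So $G_r/V_{r-1}$ is unbounded, which completes the proof of Theorem 1.1.

Finally, we compare (1.3) with bounds in terms of the tail. The proof of [13, Lemma 3.1], applied to $\sigma\in\mathbb{R}^d$, shows that

$$
V_s\leqslant\frac{d-s}{d-k}\cdot\frac{s+1}{s+1-k}\sum_{i>k}\sigma_i\qquad(1\leqslant k\leqslant s<d).
$$

With $s=r-2$, this gives, for $1\leqslant k\leqslant r-2$ and $r<d$,

$$
G_r\;\leqslant\;\frac{d-r}{d-r+2}\,V_{r-2}\;\leqslant\;\frac{d-r}{d-k}\cdot\frac{r-1}{r-1-k}\,\|X-X_{(k)}\|_F^2 .
$$

By Lemma 6.1, the last constant cannot be lowered. For $r-1\leqslant k<d$, the example with $r-1$ large eigenvalues shows that no finite constant exists. Thus the upper bound of Theorem 1.1 is, on every matrix, at least as strong as the best worst-case bound in terms of $d$, $r$, $k$ and the tail. In particular, the Gaussian bound in (1.2) follows from the volume sampling bound with two fewer columns.
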